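# Community Recovery from Nonlinear Time Averages in Gossip Dynamics with Unbiased Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far community detection from time-averaged gossip opinions can be extended. Xing and Johansson recover the two communities of a stochastic block model when stubborn agents favor a different opinion in each. We remove this bias: stubborn agents hold opinions $\pm1$ in equal numbers, link to all regular agents with the same probability, and supply a constant share of their neighbors. Clustering time-averaged opinions is then asymptotically no better than guessing. Nevertheless, with $n$ regular agents of expected degree $d$, where $n^\gamma\le d=o(n)$, the sign of the time average of one fixed polynomial of an agent's own opinion gives almost exact recovery after $\omega(n^2d)$ steps. This holds for all but finitely many constant ratios of the link probabilities within and between communities. The order $n^2d$ is optimal for thresholding time averages of fixed Lipschitz functions. Every fixed polynomial fails when $d=\omega(\log n)$ is $n^{o(1)}$. When all agents apply a common, arbitrary rule to noisy, well-separated readings of their own opinions, order $nd$ readings are necessary, and our construction attains this order.

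## I. Introduction

An agent in a social network knows how its own opinion has changed, but usually knows little about the network. Xing and Johansson [1] showed that such individual records can reveal communities. Their Algorithm 2 averages the opinion of each agent over time and clusters the results. Its guarantee requires the stubborn agents to pull the two communities toward different values [1, Assumption 3], so the labels are already encoded in the external influence. We ask whether this requirement can be dropped, and at what cost.

### A. Related Work

Time averages were used for detection over deterministic block-weighted graphs in [2]. The extension to the stochastic block model (SBM) in [1] compares the process with one over the averaged graph, using [3], [4]. With unbiased stubborn agents, all regular agents have the same stationary law over the averaged graph, so this comparison cannot separate the communities. Other methods use covariances between agents [5] or equilibria of nonlinear dynamics [6].

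In the distributed protocols of [7]–[9], agents label themselves from their own states. These protocols start from random values and amplify the small imbalance between the communities. We borrow from [7] the ideas of using a random imbalance as the signal and of cancelling the consensus component. Here, however, the dynamics is given and forgets its initial state, so the imbalance must come from the sampled graph. For sparse SBMs, rules that inspect a neighborhood of radius $o(\log n)$ cannot break the symmetry between communities [10].

We represent moments of opinions by a system of particles. This duality appears for first and second moments in [11], and for higher moments without stubborn agents in [12]. We also use the Fourier expansion on a biased cube [13] and the counting argument of the moment method for random matrices.

### B. Contributions

All results concern the unbiased model of Definition 1 under Assumption 1.

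Theorem 1 constructs a polynomial whose time average achieves almost exact recovery when $d\ge n^\gamma$, outside a finite set of link probability ratios. The polynomial suppresses the fluctuations caused by an agent's neighborhood, which have size $d^{-1/2}$. It retains a community signal of size $(nd)^{-1/2}$ that is absent from the averaged graph.

Theorem 2 shows that the averaging time has the optimal order among threshold rules for fixed Lipschitz functions. It also shows that polynomials of degree $p$ fail when $d^{p-1}=o(n)$. The case $p=1$ is Algorithm 2 of [1]. Theorem 3 gives a matching lower bound for arbitrary common rules applied to noisy, well-separated readings.

### C. Outline

Section II presents the model and basic estimates, and Section III states the problem. Section IV contains the algorithm and the three theorems. Section V constructs the polynomial, and Section VI concludes.

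**Notation.** Positive constants $c,C$ and implicit constants may depend on fixed parameters and functions, but not on $n,d,\theta,T,m$. We always take $n$ large. The indicator function is $\mathbb I_{[\cdot]}$, and $\mathbf 1$ is the all-one vector.

## II. Preliminaries

### A. SBM with Unbiased Stubborn Agents

**Definition 1.** Fix $\mu\in(0,1)$ and put $\rho=1-\mu$. The agent set $\mathcal V$ consists of $n$ regular agents and $n_{\rm s}=\Theta(n)$ stubborn agents. Half of the regular agents have label $\sigma_i=1$ and half have $\sigma_i=-1$. Half of the stubborn agents have opinion $z_v=1$ and half have $z_v=-1$. Each pair $e$ with a regular endpoint is independently an edge with probability $l_e$, equal to
$$l_{\rm s}=\frac{\rho(1+\theta)d}{n},\qquad l_{\rm d}=\frac{\rho(1-\theta)d}{n},\qquad \frac{\mu d}{n_{\rm s}}$$
for pairs within a community, pairs between communities, and regular–stubborn pairs, respectively. Here $d=d(n)$ and $\theta=\theta(n)\in(-1,1)$. ∎

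This is the SBM-S of [1] with $l^{(\rm s)}=\mu d$ and $\zeta_1=\zeta_2=0$, except that $n$ counts only regular agents. Write $a_e$ for the edge indicator and $\xi_e=a_e-l_e$.

### B. Gossip Model

The graph is sampled once. At every step, a uniformly random edge is selected. Each regular endpoint replaces its opinion with the mean of the two endpoint opinions. The regular opinions at time $t$ form the vector $X(t)$.

**Assumption 1.** We have $d=\omega(\log n)$ and $d=o(n)$. The initial opinions are i.i.d. in $[-1,1]$ and independent of the graph. ∎

Call a graph *typical* if every regular agent has at most $2d$ neighbors and at least $\mu d/4$ stubborn neighbors of each sign. A typical graph has $\alpha=\Theta(nd)$ edges. By Chernoff bounds, the sampled graph and all its one-edge modifications are typical with probability $1-n^{-\omega(1)}$.

### C. Moments and Particles

Regard $\mathbf v\in\mathcal V^p$ as the positions of $p\ge1$ particles. When $e$ fires, each particle at a regular endpoint of $e$ moves independently to a uniformly chosen endpoint. Let $I+J_e$ be this transition matrix. We say that $e$ *touches* $\mathbf v$ if a particle occupies a regular endpoint of $e$. Otherwise row $\mathbf v$ of $J_e$ is zero.

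For an opinion vector $x$, extended by $z$ on stubborn agents, put $g_x(\mathbf v)=\prod_a x_{v_a}$. Updating $x$ along $e$ changes $g_x$ into $(I+J_e)g_x$. Define the generators
$$\mathcal L=\frac1d\sum_e a_eJ_e,\qquad \bar{\mathcal L}=\frac1d\sum_e l_eJ_e .$$

Call $\mathbf v$ *absorbed* if all particles are at stubborn agents. On a typical graph, each remaining particle reaches a stubborn agent at rate at least $\mu/4$. Hence $G=(-\mathcal L)^{-1}$ exists on functions vanishing at absorbed states, is nonnegative, and satisfies $\|G\|_\infty\le4p/\mu$.

Let $h$ solve $\mathcal Lh=0$ with $h(\mathbf v)=\prod_a z_{v_a}$ at absorbed states. Then $|h|\le1$. Define $\bar G$ and $\bar h$ from $\bar{\mathcal L}$ in the same way. They satisfy the same bounds. We add a subscript $p$ when needed, and write $\mathbf i=(i,\dots,i)$.

For a function $f$ on $[-1,1]$, put
$$S_i^f(T)=\frac1T\sum_{t=0}^{T-1}f(X_i(t)).$$
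For a polynomial $f(y)=\sum_pf_py^p$, put $u_i=f_0+\sum_{p\ge1}f_ph_p(\mathbf i)$.

**Lemma 1.** On a typical graph, the following hold for all initial states in $[-1,1]^n$.

(i) For two copies driven by the same edges, $\Delta(t)=\|X(t)-X'(t)\|_1$ is nonincreasing, and $\mathbb E\{\Delta(t+1)\mid\text{past}\}\le(1-c/n)\Delta(t)$. Consequently, $\mathbb E(\sum_{t\ge0}\Delta(t))^2\le Cn^2\Delta(0)^2$.

(ii) For a polynomial $f$, $|\mathbb Ef(X_i(t))-u_i|\le C(1-c/n)^t$.

(iii) For a polynomial $f$ and $T\ge n$, $\mathbb E(S_i^f(T)-u_i)^2\le Cn/T$.

*Proof.* (i) Averaging does not increase $\Delta$. Each coordinate of the difference is halved by a stubborn update with probability at least $c/n$. For the last claim, use $\Delta(t)\Delta(t')\le\Delta(0)\Delta(t')$ for $t\le t'$.

(ii) It suffices to take $f(y)=y^p$. With $\eta=d/\alpha=\Theta(1/n)$, the difference equals $(I+\eta\mathcal L)^t(g_{X(0)}-h)(\mathbf i)$. Its absolute value is at most twice the probability that the particles are not absorbed after $t$ steps.

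(iii) Again take $f(y)=y^p$. The variables $y_t=X_i(t)^p-h(\mathbf i)$ and $\Gamma_t=G(g_{X(t)}-h)(\mathbf i)$ are bounded, and $D_t=\Gamma_{t+1}-(\Gamma_t-\eta y_t)$ are martingale differences. Thus
$$\mathbb ED_t^2=\mathbb E\Gamma_{t+1}^2-\mathbb E(\Gamma_t-\eta y_t)^2\le \mathbb E\Gamma_{t+1}^2-\mathbb E\Gamma_t^2+C\eta .$$
It follows that $\eta\sum_{t<T}y_t=\sum_{t<T}D_t+\Gamma_0-\Gamma_T$ has second moment at most $C(1+\eta T)$. Divide by $(\eta T)^2$. ∎

### D. Standard Inequalities

We use three classical facts [14], [15].

*Efron–Stein.* If $Y$ is a function of independent variables and $Y^{(k)}$ results from resampling the $k$th one, then $\operatorname{Var}Y\le\sum_k\mathbb E(Y-Y^{(k)})^2$. In particular, suppose that a function $g$ of the graph satisfies $|g|\le1$ and changes by at most $\delta$ between typical graphs differing in one edge. Since $\sum_el_e\le nd$,
$$\operatorname{Var}g\le 2nd\,\delta^2+o(1).\tag{1}$$

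*Berry–Esseen.* A sum of independent, uniformly bounded variables with total variance $V$ lies in any given interval of length $\ell$ with probability at most $C(\ell+1)/\sqrt V$.

*Pinsker.* For densities $q,q'$, the total variation distance between their $m$-fold products is at most $(m\int(q-q')^2/q')^{1/2}$.

## III. Problem Formulation

The accuracy of an estimate $\hat\sigma\in\{\pm1\}^n$, up to exchanging the labels, is
$$\operatorname{Acc}=\frac12+\frac1{2n}\Big|\sum_i\sigma_i\hat\sigma_i\Big|.$$

**Definition 2.** An estimate achieves *almost exact recovery* if $\operatorname{Acc}\to1$ in probability. It is *uninformative* if $\operatorname{Acc}\to1/2$ in probability. ∎

A *threshold estimate* splits the agents according to whether $S_i^f(T)\le y$. The threshold $y$ may depend on all the data, and even on $\sigma$. Clustering a nonconstant vector by $2$-means gives such a split.

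*Problem.* Determine whether time averages of individual opinions can achieve almost exact recovery with unbiased stubborn agents, and how much observation is needed. ∎

**Remark 1.** An observer of the whole trajectory can read off edges from simultaneous updates. The problem concerns methods that, like those of [1], process each agent's record separately. Our lower bounds apply only to the classes specified below. ∎

## IV. Detection Algorithm and Performance

### A. Recovery without Bias

> **Algorithm 1** (Recovery Based on a Nonlinear Time Average)
> **Input:** polynomial $f$, time $T$.
> 1. Each agent $i$ computes $S_i^f(T)$.
> 2. It outputs $\hat\sigma_i=1$ if $S_i^f(T)>0$, and $\hat\sigma_i=-1$ otherwise.

The signal used by the algorithm is
$$Z=\frac1{nd}\sum_j\sigma_jB_j,\qquad B_j=\sum_{v\text{ stubborn}}a_{\{j,v\}}z_v .$$
It measures how much more positive influence one community happens to receive. The next result, proved in Section V, says that a suitable polynomial isolates $Z$.

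**Proposition 1.** For all $\mu,\gamma\in(0,1)$ there are an odd polynomial $f$ and a rational function $R\not\equiv0$ without poles in $[-1,1]$, both depending only on $\mu$ and $\gamma$, with the following property. Under Assumption 1, if $d\ge n^\gamma$, then for every regular agent $i$,
$$\mathbb E\big\{(u_i-\sigma_iR(\theta)Z)^2\,\mathbb I_{[\text{typical}]}\big\}\le \frac{C}{nd^2}.$$

**Theorem 1.** Suppose that Assumption 1 holds and $d\ge n^\gamma$. Take $f$ and $R$ from Proposition 1. If $T\ge n$ and $R(\theta)\ne0$, then Algorithm 1 satisfies
$$\mathbb E\{1-\operatorname{Acc}\}\le C\delta^{1/3},\qquad \delta=\frac1{R(\theta)^2}\Big(\frac1d+\frac{n^2d}{T}\Big).$$
The same bound holds for $2$-means applied to $S^f(T)$. In particular, both achieve almost exact recovery in each of these cases:

(i) $\theta$ is a constant outside the finite zero set of $R$, and $T=\omega(n^2d)$.

(ii) $l_{\rm s}/l_{\rm d}\to\infty$, $l_{\rm s}/l_{\rm d}=n^{o(1)}$, and $T\ge n^{2+\varepsilon}d$ for a constant $\varepsilon>0$.

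*Proof.* Put $b=R(\theta)Z$ and $E=\|S^f(T)-b\sigma\|_2^2/(nb^2)$. Algorithm 1 has error fraction at most $E$.

The vector of cluster centers returned by $2$-means is at least as close to $S^f(T)$ as $b\sigma$ is. Its squared distance from $b\sigma$ is therefore at most $4Enb^2$, so at most $4En$ of its entries have the wrong sign. If $4E<1/2$, its two values have opposite signs. Thus the error fraction of $2$-means is at most $4E$.

The variable $ndZ$ is a sum of independent bounded terms with variance $\Theta(nd)$. Hence
$$\mathbb P\{|Z|<r/\sqrt{nd}\}\le C\big(r+(nd)^{-1/2}\big).$$
By Proposition 1 and Lemma 1(iii), the expectation of $E$ on the event that the graph is typical and $|Z|\ge r/\sqrt{nd}$ is at most $C\delta/r^2$. Take $r=\delta^{1/3}$ and use $\delta\ge c/d$ to obtain the bound.

Case (i) is immediate. In case (ii), $\theta\to1$ and $1-\theta=n^{-o(1)}$. Any zero of $R$ at $1$ has finite order, so $|R(\theta)|\ge n^{-o(1)}$ and $\delta\to0$. ∎

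**Remark 2.** For $\mu$ close to one, case (ii) lies in the regime of [1, Theorem 2], except that Assumption 3 there fails. That theorem uses order $n^3d$ steps. Case (i) also allows link probabilities whose ratio is close to one, and allows $l_{\rm s}<l_{\rm d}$. ∎

### B. Limits of Time Averages

**Theorem 2.** Suppose that Assumption 1 holds and $T=\omega(n)$. Let $f$ be a fixed nonconstant Lipschitz function on $[-1,1]$. Every threshold estimate based on $S^f(T)$ is uninformative if either

(i) $T=o(n^2d)$, or

(ii) $f$ is a polynomial of degree $p$ and $d^{p-1}=o(n)$.

*Proof.* Write $S_i=S_i^f(T)$. By symmetry, all $S_i$ have the same distribution function $\Phi$.

*Step 1: reduction.* We show that it suffices to find $w=w(n)>0$ with
$$\frac1T+\frac1{nd}=o(w^2),\qquad \sup_y\mathbb P\{|S_1-y|\le w\}\to0.\tag{2}$$

Let $\psi:\mathbb R\to[0,1]$ be $(1/w)$-Lipschitz, and let $Y$ be the mean of $\psi(S_i)$ over one community. Changing one selected edge or one initial opinion perturbs the state by at most $8$ in $\ell^1$. On a typical graph, Lemma 1(i) shows that this changes $Y$ by at most $C/(wT)$ in $L^2$. Hence $\operatorname{Var}(Y\mid\text{graph})\le C/(w^2T)$.

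Now take two typical graphs differing in one edge. Their edge selection laws are within $C/(nd)$ in total variation. Replace one law by the other, one step at a time. Each replacement changes the mean of $Y$ by at most $C/(nd\,wT)$, so the total change is at most $C/(ndw)$. By (1),
$$\operatorname{Var}Y\le \frac C{w^2}\Big(\frac1T+\frac1{nd}\Big)+o(1)=o(1).$$

Bound $\mathbb I_{[\,\cdot\,\le y]}$ above and below by ramps of width $w$. By (2), the empirical distribution function of either community, evaluated at any deterministic $y=y(n)$, differs from $\Phi(y)$ by $o(1)$ in probability. The atoms of $\Phi$ are $o(1)$, so monotonicity and a finite grid of quantiles make the convergence uniform in $y$. At any threshold, $2\operatorname{Acc}-1$ is the absolute difference of the two empirical distribution functions. This proves the reduction.

*Step 2: case (i).* Choose $y_1,y_2$ with $\kappa=|f(y_1)-f(y_2)|>0$. The images of $[-1,1]$ under the $2^r$ sequences of $r$ stubborn updates are intervals of length $2^{1-r}$ that cover $[-1,1]$. Fix a large $r$. We can then prescribe $2r$ signs so that, from any starting opinion, $f$ is within $\kappa/10$ of $f(y_1)$ after the first $r$ updates, and within $\kappa/10$ of $f(y_2)$ after all $2r$.

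Divide time into blocks of $n$ steps. Call a block *special* if agent $1$ is selected exactly $2r$ times in it, always with stubborn neighbors, and with the prescribed signs. On a typical graph, blocks are independently special with probability at least $c$. So at least $cT/n$ blocks are special with probability $1-o(1)$.

Condition on the graph, the initial state, the set of special blocks, and all selections outside them. In each special block, condition also on the ordered list of selected edges containing agent $1$, and on the ordered list of the other selected edges. Only the interleavings of the two lists remain random. They are independent and uniform. Updates from different lists commute, so the interleavings do not affect the states at block boundaries.

Thus $TS_1/n$ is a constant plus a sum of independent bounded variables, namely the means of $f(X_1)$ over the special blocks. For a small constant $\varepsilon$, each of the following events has probability at least $c$:

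- The first $r$ updates of agent $1$ occur in the first $\varepsilon n$ steps, and the others occur in the last $\varepsilon n$ steps.
- All $2r$ updates occur in the first $\varepsilon n$ steps.

On these events the block mean is within $\kappa/5$ of $f(y_1)$ and of $f(y_2)$, respectively. Its variance is therefore at least $c$. Berry–Esseen gives
$$\sup_y\mathbb P\{|S_1-y|\le w\}\le Cw\sqrt{T/n}+o(1).$$
Since $T=o(n^2d)$, we can choose $w^2=o(n/T)$ satisfying (2).

*Step 3: case (ii).* By case (i) and passage to subsequences, we may assume $T\ge cn^2d$. Choose $w$ with $1/(nd)=o(w^2)$ and $w^2=o(d^{-p})$. Lemma 1(iii) gives $\mathbb P\{|S_1-u_1|>w,\text{ typical}\}\to0$. It remains to bound $\mathbb P\{|u_1-y|\le2w,\text{ typical}\}$.

Condition on the number $k$ of stubborn neighbors of agent $1$, and on all edges other than those joining agent $1$ to stubborn agents. We may assume these data are compatible with a typical graph, so $k=\Theta(d)$. The variable $\beta=B_1/k$ lies on a grid of spacing $2/k$. Its law is a rescaled symmetric hypergeometric law with $k=o(n_{\rm s})$, so its atoms are $O(d^{-1/2})$.

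In the particle system, merge these $k$ edges into one clock whose rings carry independent signs of mean $\beta$. Given everything except these signs, the product of the opinions at the absorbing agents has mean $\pm\beta^j$. Here $j$ counts the rings that absorb an odd number of particles. Hence $h_p(1,\dots,1)$ is a polynomial in $\beta$ of degree at most $p$.

Its coefficient of $\beta^p$ is the probability that this clock absorbs all $p$ particles one at a time. This probability is at least $c$, because the first $p$ firings at agent $1$ can do so. Thus $u_1-y$ has degree $p$ in $\beta$, with leading coefficient bounded away from zero. If $|u_1-y|\le2w$, then $\beta$ is within $Cw^{1/p}$ of one of its $p$ complex roots. This has probability at most $C(d^{-1/2}+d^{1/2}w^{1/p})=o(1)$, uniformly in $y$. ∎

**Remark 3.** Taking $p=1$ shows that Algorithm 2 of [1] is uninformative here for every $T=\omega(n)$. If $d=n^\gamma$, a successful polynomial must have degree at least $1+1/\gamma$. If $d=n^{o(1)}$, no fixed polynomial succeeds. ∎

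### C. Limits of Arbitrary Rules

Fix $\varepsilon>0$ and an integer $L\ge n(\log n)^2$. Suppose that agent $i$ obtains the readings
$$Y_i(k)=X_i(kL)+\varepsilon V_{ik},\qquad k=1,\dots,m,$$
where the $V_{ik}$ are independent standard Gaussian variables. A *local rule* outputs $\hat\sigma_i=\phi(Y_i(1),\dots,Y_i(m))$. The measurable function $\phi$ is common to all agents and may depend on $n$ and all model parameters.

**Theorem 3.** Suppose that Assumption 1 holds.

(i) If $m=o(nd)$, every local rule is uninformative.

(ii) If $m=\omega(nd)$, $d\ge n^\gamma$, and $\theta$ is a constant with $R(\theta)\ne0$, some local rule achieves almost exact recovery.

*Proof.* (i) Replace each $X(kL)$ by the state obtained from the zero vector using only the preceding $L$ selections. By Lemma 1(i), this changes the joint law of all readings by at most $Cmn(1-c/n)^L+o(1)=o(1)$ in total variation. Given the graph, the $m$ states are now independent copies of a vector $\tilde X$.

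Let $\varphi$ be the noise density, and put
$$a(y)=\min_{|x|\le1}\varphi(y-x),\qquad b(y)=\max_{|x|\le1}|\varphi'(y-x)|.$$
Every reading has density at least $a$, and $\int b^2/a<\infty$. The overlap $Q=n^{-1}\sum_i\sigma_i\hat\sigma_i$ has mean zero by symmetry. We show that its variance tends to zero.

For typical graphs differing in one edge, couple the selections to disagree with probability at most $C/(nd)$ per step. Then
$$\mathbb E\Delta(t+1)\le(1-c/n)\mathbb E\Delta(t)+C/(nd),$$
so $\sum_i\mathbb E|\tilde X_i-\tilde X_i'|\le C/d$. The two densities of a reading of agent $i$ differ by at most $b(y)\mathbb E|\tilde X_i-\tilde X_i'|$. By Pinsker's inequality, $\mathbb E\{Q\mid\text{graph}\}$ changes by at most $C\sqrt m/(nd)$. By (1), its variance is at most $Cm/(nd)+o(1)=o(1)$.

Now fix a typical graph. Let $\tilde X^{(t)}$ result from resampling the $t$th selection, and put
$$\delta_{it}=\mathbb E\{|\tilde X_i-\tilde X^{(t)}_i|\mid\text{first $t$ selections}\},\qquad c_{ij}=\sum_{t=1}^L\mathbb E\{\delta_{it}\delta_{jt}\}.$$
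Lemma 1(i) gives $\sum_i\delta_{it}\le8(1-c/n)^{L-t}$, so $\sum_{i,j}c_{ij}\le Cn$. Decomposition into martingale differences yields
$$|\operatorname{Cov}(\varphi(y-\tilde X_i),\varphi(y'-\tilde X_j))|\le c_{ij}b(y)b(y').$$
For $i\ne j$, this covariance is the joint density of two simultaneous readings minus the product of their densities. Pinsker's inequality gives $|\operatorname{Cov}(\hat\sigma_i,\hat\sigma_j)|\le C\sqrt m\,c_{ij}$. Therefore $\operatorname{Var}(Q\mid\text{graph})\le(1+C\sqrt m)/n=o(1)$.

(ii) Gaussian convolution acts triangularly on polynomials, with unit diagonal. So there is a polynomial $\tilde f$ with $\mathbb E\tilde f(y+\varepsilon V_{11})=f(y)$, where $f$ is from Proposition 1. On a typical graph, Lemma 1(ii) shows that $\tilde f(Y_i(k))$ has conditional mean $u_i+O(n^{-3})$ given the earlier readings. Hence $m^{-1}\sum_k\tilde f(Y_i(k))$ estimates $u_i$ with mean square error at most $C(1/m+n^{-6})$. Its sign achieves almost exact recovery by the proof of Theorem 1. ∎

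## V. Construction of the Polynomial

The construction compares two dimensions. The responses of the moments to a community bias span an infinite-dimensional space of functions of $\theta$. The unwanted fluctuations are suppressed by finitely many linear conditions on $f$, none of which depends on $\theta$.

### A. Response to a Small Bias

Set $M_0=1$, $H_0=0$, and $N_b=\rho M_b+\mu\mathbb I_{[b\text{ even}]}$. For $p\ge1$, define numbers $M_p$ and rational functions $H_p(x)$ by
$$2^pM_p=\sum_{b=0}^p\binom pbM_{p-b}N_b,\tag{3}$$
$$2^pH_p=\sum_{b=0}^p\binom pb\Big[H_{p-b}N_b+M_{p-b}\big(xH_b+\mathbb I_{[b\text{ odd}]}\big)\Big].\tag{4}$$
Induction shows that $0\le M_p\le1$, that $M_p=0$ for odd $p$, and that $H_p=0$ for even $p$. The poles of $H_p$ lie among $x_a=2^a-1$, $1\le a\le p$. Write $H_f=\sum_pf_pH_p$.

**Lemma 2.** Let $(\chi,x)$ be $(\mathbf1,\rho)$ or $(\sigma,\rho\theta)$, and put
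$$\mathcal M=\frac1d\sum_{j\text{ regular}}\ \sum_{v\text{ stubborn}}l_{\{j,v\}}\chi_jz_vJ_{\{j,v\}} .$$
Then $\bar G\mathcal M\bar h_p(\mathbf i)=\mu\chi_iH_p(x)+O(1/n)$.

*Proof.* Let $k_j$ count the particles at agent $j$. For a formal variable $\varepsilon$, define
$$\phi(\mathbf v)=\prod_{v\text{ stubborn}}z_v^{k_v}\prod_{j\text{ regular}}\big(M_{k_j}+\varepsilon\mu\chi_jH_{k_j}(x)\big)=\phi^0+\varepsilon\phi^1+\cdots.$$
Apply $\bar{\mathcal L}+\varepsilon\mathcal M$. Pairs joining two occupied agents contribute $O(1/n)$. Consider the other pairs at a regular agent $j$ holding $k$ particles. Up to $O(1/n)$, they have total rate one and replace the factor of $j$, on average, by
$$2^{-k}\sum_b\binom kb\big(M_{k-b}+\varepsilon\mu\chi_jH_{k-b}\big)\big(N_b+\varepsilon\mu\chi_j(xH_b+\mathbb I_{[b\text{ odd}]})\big).$$
By (3) and (4), this agrees with the original factor to first order in $\varepsilon$. Thus $\bar{\mathcal L}\phi^0=O(1/n)$ and $\bar{\mathcal L}\phi^1+\mathcal M\phi^0=O(1/n)$. At absorbed states, $\phi^0=\bar h$ and $\phi^1=0$. Applying $\bar G$ gives $\bar h=\phi^0+O(1/n)$ and $\bar G\mathcal M\bar h=\phi^1+O(1/n)$. ∎

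**Lemma 3.** The functions $H_1,H_3,H_5,\dots$ span an infinite-dimensional space.

*Proof.* Let $M(\tau)$, $N(\tau)$, $H(\tau)$ be the exponential generating series of the three sequences. The functions $M$ and $N=\rho M+\mu\cosh$ are entire. Equations (3) and (4) become
$$M(2\tau)=M(\tau)N(\tau),\qquad(\mathcal U-x)H=\sinh,\qquad \mathcal U\phi(\tau):=\frac{\phi(2\tau)-N(\tau)\phi(\tau)}{M(\tau)}.$$
On formal series without constant term, $\mathcal U$ is triangular with distinct diagonal entries $x_a$. Each $H_p$ is therefore a linear combination of the functions $1/(x_a-x)$.

Suppose the span is finite-dimensional. Then only finitely many poles occur, so $H=\sum_{a\le P}E_a/(x_a-x)$ for formal series $E_a$. Taking residues, and letting $x\to\infty$, gives
$$E_a(2\tau)=(N+x_aM)(\tau)\,E_a(\tau),\qquad \sum_{a\le P}E_a=\sinh .\tag{5}$$
The eigenspaces of $\mathcal U$ are one-dimensional. Hence $E_a$ is a multiple of the entire function $\tau^a\prod_{k\ge1}[2^{-a}(N+x_aM)(2^{-k}\tau)]$, and (5) holds pointwise.

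Let $\tau\to\infty$ along powers of two. Since $0\le N\le\cosh$ and $e^{-\tau}\cosh\tau\to1/2$, the equation for $M$ gives $e^{-\tau}M(\tau)\to0$. Thus $e^{-\tau}(N+x_aM)(\tau)\to\mu/2<1$. The first equation in (5) now gives $e^{-\tau}E_a(\tau)\to0$ for every $a$. This contradicts $e^{-\tau}\sinh\tau\to1/2$. ∎

**Remark 4.** For $\mu=1/2$, the recursions give $H_1=1/(1-x)$ and $H_3=(1+\frac{12}5H_1)/(7-x)$. The cubic $f(y)=35y^3-17y$ then has
$$H_f(x)=\frac{-18x}{(1-x)(7-x)}.$$
Heuristically, $H_f(0)$ is the response to an agent's own stubborn neighbors. The cubic cancels this response and retains the response to a bias of the whole community. The full construction needs further cancellations. ∎

### B. Expansion in the Edge Variables

Fix $K=2+\lceil2/\gamma\rceil$, which does not depend on $p$. Put $h^{(k)}=(\bar G(\mathcal L-\bar{\mathcal L}))^k\bar h$, so that
$$h^{(k)}=d^{-k}\sum_{e_1,\dots,e_k}\xi_{e_1}\cdots\xi_{e_k}\Psi_{e_1\dots e_k},\qquad \Psi_{e_1\dots e_k}=\bar GJ_{e_1}\cdots\bar GJ_{e_k}\bar h.\tag{6}$$
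Let $|J_e|$ denote the entrywise absolute value. Then $|\Psi_{e_1\dots e_k}|\le W_{e_1\dots e_k}:=\bar G|J_{e_1}|\cdots\bar G|J_{e_k}|\mathbf1$. Only $O(n)$ pairs touch any state, so pointwise
$$W_{e_1\dots e_k}\le CW_{e_1\dots e_{k-1}},\qquad\sum_{e_k}W_{e_1\dots e_k}\le CnW_{e_1\dots e_{k-1}}.$$

These bounds give a *counting rule*. Consider a product of boundedly many factors $W$, whose indices are letters that may repeat. Summing over the values of $b$ of the letters gives at most $Cn^b$. To see this, remove indices from right to left. Use the second bound at the leftmost occurrence of each summed letter, and the first bound elsewhere.

For odd $f$, define $F_i=\sum_pf_p\sum_{k<K}h_p^{(k)}(\mathbf i)$.

**Lemma 4.** If $d\ge n^\gamma$, then $\mathbb E\{(u_i-F_i)^2\mathbb I_{[\text{typical}]}\}\le C/(nd^2)$.

*Proof.* On a typical graph, $h-\bar h=G(\mathcal L-\bar{\mathcal L})\bar h$ and $G=\bar G+G(\mathcal L-\bar{\mathcal L})\bar G$. Iteration gives
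$$h=\sum_{k\le K}h^{(k)}+G(\mathcal L-\bar{\mathcal L})h^{(K)}.$$
Hence $\|h-\sum_{k<K}h^{(k)}\|_\infty\le C\|h^{(K)}\|_\infty$.

Expand $\mathbb E\{h^{(K)}(\mathbf v)^{2p}\}$ using (6). A nonzero term contains each of its pairs at least twice, so it has $b\le pK$ distinct pairs. The expectation of its product of $\xi$'s is $O((d/n)^b)$. There are boundedly many patterns of coincidences, so the counting rule gives $\mathbb E\{h^{(K)}(\mathbf v)^{2p}\}\le Cd^{-pK}$. Summing over the $O(n^p)$ states and applying Jensen's inequality,
$$\mathbb E\|h^{(K)}\|_\infty^2\le Cnd^{-K}\le C/(nd^2).\qquad∎$$

### C. Cancellation by Finitely Many Conditions

There is a unique multilinear expansion $F_i=\sum_{|D|<K}\hat F_i(D)\prod_{e\in D}\xi_e$ over sets $D$ of pairs. Its terms are orthogonal.

**Lemma 5.** For every odd polynomial $f$ and every $j<K$,
$$\sum_{|D|=j}|\hat F_i(D)|\le C\Big(\frac nd\Big)^j,\qquad \sum_e\Big|\hat F_i(\{e\})-\frac1d\sum_pf_p\,\bar GJ_e\bar h_p(\mathbf i)\Big|\le\frac{Cn}{d^2}.\tag{7}$$
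Moreover, the odd polynomials have a subspace $\mathcal N$ of finite codimension, depending only on $\mu$ and $K$, such that every $f\in\mathcal N$ satisfies
$$|\hat F_i(D)|\le \frac{C}{n\,d^{|D|}}\quad\text{for all }i,D.\tag{8}$$

*Proof.* *Step 1: the coefficients.* Since $\xi_e$ takes two values, $\xi_e^r=\mathbb E\xi_e^r+\lambda_{e,r}\xi_e$. For $r\ge2$, we have $\mathbb E\xi_e^r=l_e(1+O(d/n))$ and $\lambda_{e,r}=1+O(d/n)$.

List the $j$ pairs of $D$ in any order. A *pattern* $\pi$ is a word of length $k<K$ in $j$ letters standing for these pairs and $b\ge0$ dummy letters. Each of the $j$ letters occurs at least once. Each dummy occurs at least twice, and dummies are named in order of first occurrence. Put
$$\Theta_{\pi,p}(i,D)=\sum\Big(\prod_{e\text{ dummy}}\frac{l_e}d\Big)\Psi_{e_1\dots e_k}(\mathbf i).$$
Here the dummies range over distinct pairs outside $D$, and $e_1\dots e_k$ is the resulting word. Define $\Theta^+_{\pi,p}$ in the same way with $W$ in place of $\Psi$. The counting rule gives $\Theta^+_{\pi,p}\le C$ and $\sum_{|D|=j}\Theta^+_{\pi,p}\le Cn^j$. By (6),
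$$\hat F_i(D)=\sum_\pi d^{\,b-k}\sum_pf_p\Big(\Theta_{\pi,p}+\mathbb I_{[k>j]}\,O(d/n)\,\Theta^+_{\pi,p}\Big).\tag{9}$$
If $k=j$, then $b=0$. If $k>j$, then $k-b\ge j+1$. This proves (7). It also shows that the error terms in (9) total $O(d^{-j}/n)$.

*Step 2: independence from the communities.* The *type* of a tuple of agents records which entries coincide and the kind of each entry: regular, positive stubborn, or negative stubborn. It does not record communities. A function of a tuple is *blind* if it depends only on the type. It is *nearly blind* if it is uniformly within $O(1/n)$ of a blind function whose values depend on the model only through $\mu$.

Consider functions of the particle positions $\mathbf v$ and of finitely many further agents. Three operations preserve near blindness.

(a) Applying $J_e$, when the endpoints of $e$ are among the further arguments. This follows from the definition of $J_e$.

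(b) Summing over $e$ with weights $l_e/d$, when the function vanishes unless $e$ touches $\mathbf v$. The total weight involved is at most $p$. Pairs with both endpoints among the other arguments have total weight $O(1/n)$. The remaining pairs at an occupied regular agent lead to the three kinds of agents with total weights $\rho$, $\mu/2$, $\mu/2$, up to $O(1/n)$. These weights depend neither on $\theta$ nor on the agent's community.

(c) Applying $\bar G$ to a function that vanishes when $\mathbf v$ is absorbed. Blind functions of this kind form a finite-dimensional space. By (a) and (b), on this space $\bar{\mathcal L}\phi=\mathcal L_*\phi+O(\|\phi\|_\infty/n)$, where the linear map $\mathcal L_*$ depends on the model only through $\mu$. This map is injective, because $\|\phi\|_\infty\le C\|\bar{\mathcal L}\phi\|_\infty$. Hence it is invertible, and $\bar G\phi=-\mathcal L_*^{-1}\phi+O(1/n)$. Since $\bar G$ is bounded, it also preserves errors of size $O(1/n)$.

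Let $g_0$ be $g_x$ with all regular opinions equal to zero. It is blind, so $\bar h=g_0+\bar G\bar{\mathcal L}g_0$ is nearly blind.

Now evaluate $\Theta_{\pi,p}$ from right to left, treating the endpoints of all letters as further arguments. At the leftmost occurrence of a dummy $e$, apply $J_e$, multiply by the blind indicator that $e$ differs from all other letters not yet summed, and sum over $e$. This order is allowed because no operator further left involves $e$. By (a)–(c), $\Theta_{\pi,p}(i,D)$ is nearly blind.

*Step 3: the conditions.* We have shown that $\Theta_{\pi,p}(i,D)=c(\pi,\mathsf t,p)+O(1/n)$. Here $\mathsf t$ is the type of the tuple formed by $i$ and the endpoints of $D$, and $c$ depends on the model only through $\mu$. The pairs $(\pi,\mathsf t)$ form a finite set determined by $K$, the same for every $p$. Define $\mathcal N$ by the equations
$$\sum_pf_p\,c(\pi,\mathsf t,p)=0\quad\text{for all }(\pi,\mathsf t).$$
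Then (8) follows from (9). ∎

### D. Proof of Proposition 1

The polynomials $f\in\mathcal N$ with $H_f(\rho)=0$ form a subspace of finite codimension among the odd polynomials. By Lemma 3, the map $f\mapsto H_f$ has infinite rank, so it cannot vanish on this subspace. Fix such an $f$ with $H_f\not\equiv0$, and set
$$R(\theta)=H_f(\rho\theta).$$
Both $f$ and $R$ depend only on $\mu$ and $\gamma$. Since $\rho<1$, $R$ has no pole in $[-1,1]$.

By (7) and (8), the terms of $F_i$ with $|D|=j$ have total second moment at most
$$\Big(\frac{Cd}n\Big)^j\cdot\frac C{nd^j}\cdot C\Big(\frac nd\Big)^j\le\frac C{nd^j}.$$
So all terms with $|D|\ge2$ fit within the claimed error.

Exchanging the positive and negative stubborn agents preserves the link probabilities and reverses the sign of $F_i$, because $f$ is odd. Hence $\hat F_i(\emptyset)=0$, and $\hat F_i(\{e\})=0$ when both endpoints of $e$ are regular. For regular $j$ and stubborn $v$, the symmetries of the model give
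$$\hat F_i(\{\{j,v\}\})=\frac{z_v}{nd}\big(\kappa_0+\kappa_1\sigma_i\sigma_j+\kappa_2\mathbb I_{[j=i]}\big),$$
where $\kappa_0,\kappa_1,\kappa_2=O(1)$ by (8).

Multiply this identity by $l_{\{j,v\}}\chi_jz_v$ and sum over $j$ and $v$. By (7) and Lemma 2, the left side is $\mu\chi_iH_f(x)+O(1/d)$. The right side is $\mu\kappa_0+O(1/n)$ for $\chi=\mathbf1$, and $\mu\sigma_i\kappa_1+O(1/n)$ for $\chi=\sigma$. Therefore
$$\kappa_0=O(1/d),\qquad\kappa_1=R(\theta)+O(1/d).$$

Since $\sum_v\xi_{\{j,v\}}z_v=B_j$, the linear part of $F_i$ is
$$\kappa_1\sigma_iZ+\frac{\kappa_0}{nd}\sum_jB_j+\frac{\kappa_2}{nd}B_i .$$
The $B_j$ are independent and centered, with variance at most $d$. The mean square distance of this expression from $\sigma_iR(\theta)Z$ is thus at most $C/(nd^3)+C/(n^2d)\le C/(nd^2)$. Lemma 4 completes the proof. ∎

## VI. Conclusion

We showed that time averages can recover communities without biased stubborn agents, provided that the expected degree grows polynomially and the ratio of link probabilities avoids a finite set. The signal comes from the randomness of the sampled graph. The orders $n^2d$ for the averaging time and $nd$ for the number of noisy readings are optimal in their respective classes.

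Two questions remain open. The dimension argument gives no explicit upper bound on the degree of $f$. It also does not decide whether exceptional values other than $\theta=0$ are necessary.
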